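\documentclass[review]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Constant-Factor Approximability for Sequencing and Pricing under the Cascade Browse Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the cascade browse model of Tang and Yuan, a consumer scans a list of at most $B$ products, quits after each one with a product-specific probability, and then makes a Multinomial Logit (MNL) choice among those she has seen. Tang and Yuan approximate the optimal expected revenue within a factor of $1/4-\epsilon$ by truncating the list and building an approximation scheme for a doubly constrained assortment problem. We give a simpler algorithm with a short, self-contained proof. Add each product's quitting probability to its weight in the denominator of the MNL revenue, and maximize this ratio over sets of at most $B$ products. If the maximum is $\lambda$, then no list earns more than $2\lambda$, while every ordering of a maximizing set earns at least $(1-1/e)\lambda$. The resulting approximation ratio is $(1-1/e)/2>0.316$. The same two inequalities give the same ratio for their joint sequencing and pricing problem, in which prices are unrestricted, price sensitivities are equal, and quitting probabilities do not depend on prices.
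\end{abstract}

\end{frontmatter}

\section{Introduction}
We consider a platform that fills at most $B$ ranked positions from a catalog of $N$ products. A consumer reads the list from the top. After seeing product $i$ she moves on with probability $\theta_i$, and when she stops she makes an MNL choice among the products seen so far. Tang and Yuan \cite{TY} introduced this \emph{cascade browse model}. Their main result (Theorem 1 of the arXiv version) is a polynomial-time algorithm for maximizing the expected revenue, with approximation ratio
\begin{equation}\label{eq:old}
\frac{1-\epsilon(1+\epsilon)}{1+\epsilon(1+\epsilon)}\,\rho(1-\rho)\qquad\text{for any }\epsilon>0,\ \rho\in[0,1].
\end{equation}
Their Theorem 2 gives the ratio $(1-\epsilon)\rho(1-\rho)$ when prices are also chosen. Neither ratio exceeds $1/4$.

Their proof discards the products reached with probability below $\rho$, which turns browsing into a knapsack constraint. It then handles this constraint, together with the cardinality constraint, by a fully polynomial-time approximation scheme (FPTAS). The scheme enumerates the last product, guesses two sums, rounds the data, and fills a four-index dynamic programming table. We put the quitting probabilities $1-\theta_i$ in the denominator of the objective instead. No knapsack constraint arises, and all of these steps disappear.

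Our contributions are the following.
\begin{enumerate}
\item For fixed revenues and weights, one ordinary cardinality-constrained MNL problem yields a $(1-1/e)/2$ approximation in $O(N^3\log N)$ arithmetic operations (Theorem \ref{thm:A}). The analysis consists of two telescoping sums.
\item The same ratio holds for the pricing problem of \cite{TY}, where product $i$ has weight $e^{q_i-p_i}$ at an unrestricted price $p_i$ and $\theta_i$ is fixed (Theorem \ref{thm:B}). Here exponentials and one value of the Lambert function count as single operations.
\end{enumerate}
These results imply both approximation guarantees of \cite{TY}, for all $\epsilon$ and $\rho$ at once. Our algorithms differ from theirs, and we neither use nor reprove their auxiliary FPTAS.

\textbf{Literature Review:} The closest work is \cite{TY}, and we know of no other proof of its guarantees. Its FPTAS builds on \cite{DGZ,CKPP}, and \cite{TY2} applies the same truncation approach to a multi-stage model. In the display problems of \cite{AS,GLTW}, unlike here, the depth of browsing is independent of the products shown.

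Several of our ingredients are known. In cascade models of sponsored search \cite{AFMP,KM}, where rewards are additive, $1-\theta_i$ already acts as the cost of an item: items are sorted by reward divided by $1-\theta_i$. Our upper bound, which limits the expected total cost of the browsed items, is in the spirit of the bound of \cite{DGV} for stochastic knapsack. Linearizing a ratio at its optimal value is classical \cite{D,M}. Lemma \ref{lem:solve} is the algorithm of \cite{RSS}, which we prove for completeness. The equal-markup form of the prices is familiar from MNL pricing \cite{HX}. What we add is the ratio (\ref{eq:h}) and its comparison with the expected revenue in Lemmas \ref{lem:upper} and \ref{lem:lower}.

\section{Preliminaries and Problem Formulation}
Each product $i\in[N]$ has a revenue $\alpha_i\in\mathbb{R}$, a preference weight $\beta_i\ge0$, and a continuation probability $\theta_i\in[0,1]$.

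\paragraph{Notation} Put $\gamma_i=\alpha_i\beta_i$ and $d_i=1-\theta_i$. For a vector $x$ and a set $\mathcal{A}$, write $x(\mathcal{A})=\sum_{i\in\mathcal{A}}x_i$. For a sequence $S=(s_1,\dots,s_n)$ of distinct products, let $\mathcal{S}_k=\{s_1,\dots,s_k\}$ and $\mathcal{S}=\mathcal{S}_n$. A set or sequence is \emph{feasible} if it has at most $B$ products.

\subsection{Phase 1: Browsing}
Let $\Theta_k=\prod_{j<k}\theta_{s_j}$ for $1\le k\le n+1$. The consumer sees $s_k$ with probability $\Theta_k$. The random set $\mathcal{C}$ of products she sees is $\mathcal{S}_k$ with probability $\Theta_kd_{s_k}$ for $1\le k<n$, and is $\mathcal{S}$ otherwise.

\subsection{Phase 2: Choosing}
Given $\mathcal{C}$, she buys $i\in\mathcal{C}$ with probability $\beta_i/(1+\beta(\mathcal{C}))$. The expected revenues of a set and of a sequence are therefore
\[
g(\mathcal{A})=\frac{\gamma(\mathcal{A})}{1+\beta(\mathcal{A})},\qquad f(S)=\mathbb{E}[g(\mathcal{C})].
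\]
The empty sequence earns $0$.

\subsection{Problem Formulation}
Problem \textbf{P.A} asks for a feasible sequence $S$ that maximizes $f(S)$.

In problem \textbf{P.B}, product $i$ has a given quality $q_i$ and cost $c_i$. A price vector $\mathbf{p}\in\mathbb{R}^N$ determines $\alpha_i=p_i-c_i$ and $\beta_i=e^{q_i-p_i}$, and we write the revenue as $f(S,\mathbf{p})$. The task is to maximize it over feasible $S$ and all $\mathbf{p}$.

\section{Product selection and sequencing}
Define
\begin{equation}\label{eq:h}
h(\mathcal{A})=\frac{\gamma(\mathcal{A})}{1+\beta(\mathcal{A})+d(\mathcal{A})},\qquad
\lambda=\max_{|\mathcal{A}|\le B}h(\mathcal{A}).
\end{equation}
Since $h(\emptyset)=0$, we have $\lambda\ge0$. We begin by bounding the optimum of \textbf{P.A}.

\begin{lemma}\label{lem:upper}
Every feasible sequence $S$ satisfies $f(S)\le2\lambda$.
\end{lemma}
\emph{Proof:} The set $\mathcal{C}$ is feasible, so $h(\mathcal{C})\le\lambda$ and
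\[
g(\mathcal{C})\le\lambda\,\frac{1+\beta(\mathcal{C})+d(\mathcal{C})}{1+\beta(\mathcal{C})}\le\lambda\,(1+d(\mathcal{C})).
\]
Now take expectations and use
$\mathbb{E}[d(\mathcal{C})]=\sum_{k=1}^n\Theta_kd_{s_k}=\sum_{k=1}^n(\Theta_k-\Theta_{k+1})\le1$. $\Box$

\medskip
\textbf{Description of Algorithm A.}
\begin{enumerate}
\item Find a feasible set that maximizes $h$.
\item Display its products in any order.
\end{enumerate}

\subsection{Maximizing the ratio}
Step 1 is the case $a=\gamma$, $b=\beta+d$ of the following standard fact.

\begin{lemma}[\cite{RSS}]\label{lem:solve}
Given $a\in\mathbb{R}^N$ and $b\in\mathbb{R}_{\ge0}^N$, a feasible set maximizing $a(\mathcal{A})/(1+b(\mathcal{A}))$ can be found in $O(N^3\log N)$ arithmetic operations.
\end{lemma}
\emph{Proof:} Let $t^*$ be the maximum ratio. Every feasible set has $a(\mathcal{A})-t^*b(\mathcal{A})\le t^*$, with equality exactly for the optimal sets. So it suffices to maximize $a(\mathcal{A})-t\,b(\mathcal{A})$ at $t=t^*$.

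For a given $t$, a maximizer is obtained by sorting the numbers $a_i-tb_i$, breaking ties by index, and taking the $B$ largest positive ones (or all positive ones if there are fewer). The crossings among the $N$ lines $t\mapsto a_i-tb_i$ and the zero line divide $\mathbb{R}$ into $O(N^2)$ open intervals. The chosen set is constant on each interval, and by continuity it remains a maximizer at the endpoints. The closure of some interval contains $t^*$. Hence we may compute one set per interval and return the one with the best ratio. $\Box$

\subsection{Performance analysis of Algorithm A}
\begin{theorem}\label{thm:A}
Algorithm A uses $O(N^3\log N)$ arithmetic operations. If $S$ is its output and $O$ is an optimal solution of \textbf{P.A}, then
\[
f(S)\ge\frac{1-1/e}{2}\,f(O).
\]
In particular, it achieves the ratio (\ref{eq:old}) for every $\epsilon>0$ and $\rho\in[0,1]$.
\end{theorem}
\emph{Proof:} Lemma \ref{lem:solve} gives the running time. Lemma \ref{lem:upper} gives $f(O)\le2\lambda$, and Lemma \ref{lem:lower} below gives $f(S)\ge(1-1/e)\lambda$. Finally, (\ref{eq:old}) is at most $1/4<(1-1/e)/2$. $\Box$

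\begin{lemma}\label{lem:lower}
If $S$ is any ordering of a feasible set that maximizes $h$, then $f(S)\ge(1-1/e)\lambda$.
\end{lemma}
\emph{Proof:} We may assume $\lambda>0$, since otherwise we argue as follows: $\gamma(\mathcal{S})=0$ and $\gamma_i\le 0$ for all $i\in\mathcal{S}$, so these $\gamma_i$ vanish and $f(S)=0$. In particular $n\ge1$.

Put $z_i=\gamma_i-\lambda(\beta_i+d_i)$. By (\ref{eq:h}), every feasible set has $z(\mathcal{A})\le\lambda$, and $z(\mathcal{S})=\lambda$. Thus $z_i=z(\mathcal{S})-z(\mathcal{S}\setminus\{i\})\ge0$ for every $i\in\mathcal{S}$. Summing over a prefix and writing $D_k=d(\mathcal{S}_k)$, we obtain
\[
g(\mathcal{S}_k)\ge\lambda\,\frac{\beta(\mathcal{S}_k)+D_k}{\beta(\mathcal{S}_k)+1}\ge\lambda\min\{1,D_k\}.
\]
Also $g(\mathcal{S})\ge h(\mathcal{S})=\lambda$.

Let $m$ be the largest index in $\{0,\dots,n-1\}$ with $D_m\le1$, where $D_0=0$. The revenue $g(\mathcal{C})$ can fall short of $\lambda$ only if $\mathcal{C}=\mathcal{S}_k$ with $k\le m$, and then by at most $\lambda(1-D_k)$. Therefore
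\[
\lambda-f(S)\le\lambda\sum_{k=1}^m\Theta_kd_{s_k}(1-D_k)
=\lambda\sum_{k=1}^m\bigl(\Theta_{k+1}D_k-\Theta_kD_{k-1}\bigr)
=\lambda\,\Theta_{m+1}D_m,
\]
where the first equality uses $\Theta_{k+1}=\Theta_k(1-d_{s_k})$ and $D_{k-1}=D_k-d_{s_k}$. Since $1-x\le e^{-x}$, we have $\Theta_{m+1}D_m\le D_me^{-D_m}\le1/e$. $\Box$

\section{Joint selection, sequencing, and pricing}
Write $h(\mathcal{A},\mathbf{p})$ for the ratio (\ref{eq:h}) at prices $\mathbf{p}$. To apply Lemmas \ref{lem:upper} and \ref{lem:lower}, we only need to maximize it over sets and prices together. Let $v_i=e^{q_i-c_i-1}$. For $\mu\ge0$, let $W(\mu)$ be the nonnegative solution of $xe^x=\mu$ (the Lambert function).

\medskip
\textbf{Description of Algorithm B.}
\begin{enumerate}
\item By Lemma \ref{lem:solve}, find a feasible set $\mathcal{S}$ that maximizes $v(\mathcal{A})/(1+d(\mathcal{A}))$. Let $\mu$ be the maximum and $\lambda^*=W(\mu)$.
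\item Display $\mathcal{S}$ in any order $S$, at prices $p_i^*=c_i+1+\lambda^*$.
\end{enumerate}

\subsection{Maximizing the ratio over prices}
\begin{lemma}\label{lem:price}
For all feasible $\mathcal{A}$ and all $\mathbf{p}$, we have $h(\mathcal{A},\mathbf{p})\le\lambda^*=h(\mathcal{S},\mathbf{p}^*)$.
\end{lemma}
\emph{Proof:} Put $x_i=p_i-c_i-\lambda^*$. Then $\gamma_i-\lambda^*\beta_i=e^{-\lambda^*}v_i\,x_ie^{1-x_i}$. We have $xe^{1-x}\le1$ for all real $x$, with equality at $x=1$. Hence
\[
\gamma(\mathcal{A})-\lambda^*\beta(\mathcal{A})\le e^{-\lambda^*}v(\mathcal{A})\le e^{-\lambda^*}\mu\,(1+d(\mathcal{A}))=\lambda^*(1+d(\mathcal{A})).
\]
Both inequalities are tight at $(\mathcal{S},\mathbf{p}^*)$. Rearranging gives the claim. $\Box$

\subsection{Performance analysis of Algorithm B}
\begin{theorem}\label{thm:B}
Algorithm B uses $O(N^3\log N)$ arithmetic operations, $N$ exponentials and one evaluation of $W$. For every feasible sequence $O$ and every price vector $\mathbf{p}$, its output satisfies
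\[
f(S,\mathbf{p}^*)\ge\frac{1-1/e}{2}\,f(O,\mathbf{p}).
\]
In particular, it achieves the ratio $(1-\epsilon)\rho(1-\rho)$ for every $\epsilon\in(0,1)$ and $\rho\in[0,1]$.
\end{theorem}
\emph{Proof:} The running time follows from Lemma \ref{lem:solve}. By Lemma \ref{lem:price}, the maximum of $h$ at prices $\mathbf{p}$ is at most $\lambda^*$, so Lemma \ref{lem:upper} gives $f(O,\mathbf{p})\le2\lambda^*$. At prices $\mathbf{p}^*$ the maximum equals $\lambda^*$ and is attained by $\mathcal{S}$, so Lemma \ref{lem:lower} gives $f(S,\mathbf{p}^*)\ge(1-1/e)\lambda^*$. $\Box$

\section{Conclusion}
Adding the quitting probabilities to the MNL denominator reduces both problems of \cite{TY} to a single cardinality-constrained ratio maximization, at the cost of a factor $(1-1/e)/2$. The guarantee holds for every ordering of the selected products. We have not determined how much can be gained by also optimizing the order.

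\end{document}
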